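\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\V}{V_\beta^\infty(\varphi)}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sharp stability of STLCT phase retrieval]{Sharp stability of STLCT phase retrieval in Gaussian shift-invariant spaces from two samples per window position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Signals in the complex Gaussian shift-invariant space $V_\beta^\infty(\varphi)$ can be stably recovered from the magnitude of their short-time linear canonical transform (STLCT) on the lines $\frac\beta2\Z\times\R$. For a signal with $J$ anchor points at gaps at most $r$, Cheng, Wu and Xian obtained a stability constant of order $Je^{r^2/(4\sigma^2)}$, where $\sigma^2$ is the variance of the Gaussian. In this paper, we show that Lipschitz stability persists when only two samples are kept on each line, provided that their distance satisfies a Diophantine condition. We also lower the constant. For fixed amplitude bounds it becomes $e^{O(r)}\bigl(Je^{r^2/(8\sigma^2)}+e^{r^2/(6\sigma^2)}\bigr)$ as $r\to\infty$, and the second term is needed only outside the convex hull of the anchor points. Both terms are optimal up to the factor $e^{O(r)}$, even if the magnitude is known on the whole plane. Our sampling rate $4/\beta$ is the smallest possible for sampling patterns whose period is a multiple of $\beta$. Finally, $4|I|/\beta+O(\log(1/\delta))$ samples with noise level $\delta$ determine the signal on an interval $I$ with an error linear in $\delta$. All results apply to the Gabor transform.
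\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval, one observes the absolute values of linear measurements of a function and tries to recover the function up to a unimodular constant. Two basic questions are how many measurements this takes and how strongly errors in them are amplified.

A much studied case is Gabor phase retrieval, where the measurements are values of the short-time Fourier transform with the Gaussian window $\varphi(t)=e^{-t^2/(2\sigma^2)}$. Suitable uniformly discrete sets were recently shown to give uniqueness in $L^2(\R)$ \cite{DGLT}, and local $L^2$-stability at the Gaussian holds for measurements on the whole plane \cite{BDPTR}. Uniform stability is impossible in infinite dimensions \cite{CCD}. For the Gabor transform, it already fails badly on sums of two distant Gaussians \cite{AG}.

More is known for the Gaussian shift-invariant space
\[
\V=\Bigl\{\sum_{k\in\Z}c_k\varphi(\cdot-\beta k):\ c\in\ell^\infty(\Z)\Bigr\}.
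\]
Gr\"ochenig \cite{Gr} recovered its real-valued elements from unsigned point samples, and Chen and Cheng \cite{CC} studied recovery of complex-valued elements up to conjugation. Grohs and Liehr \cite{GL1} proved uniqueness, for summable coefficients and irrational $\beta$, from Gabor magnitudes on a lattice. Their result uses infinitely many frequencies at each window position, and they asked about stability and about the sharpness of the sampling density. In \cite{GL2} they proved stability for measurements on $\frac\beta2\Z\times\R$.

Cheng, Wu and Xian \cite{CWX} extended the latter result to the short-time linear canonical transform (STLCT) and improved its constant. Suppose that $|f|\ge\gamma$ at anchor points $p_1<\dots<p_J$ with largest gap $r$, and put $I=[p_1-r,p_J+r]$. Their main stability result \cite[Theorem 4.2]{CWX} states that, for $f,g\in\V$,
\begin{equation}\label{eq:CWX}
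\min_{\tau\in\T}\|f-\tau g\|_{L^\infty(I)}
\le C_{\sigma,\beta}\,J\,e^{\frac{r^2}{4\sigma^2}}\,
\frac{\max\{1,\|f\|_{L^\infty(I)}+\|g\|_{L^\infty(I)}\}}{\min\{\gamma,\gamma^2\}}\,\Delta_{\rm sd}(f,g).
\end{equation}
Here $\Delta_{\rm sd}$ is the supremum, over the lines of $\frac\beta2\Z\times\R$, of the $L^1$-distance between the squared STLCT magnitudes. Discretizing these lines by quadrature, as in \cite{CWX,GL2}, takes more and more samples per line as the required accuracy increases.

We improve \eqref{eq:CWX} in both the data and the constant. Our main result, Theorem \ref{thm:main}, gives Lipschitz stability from \emph{two samples on each line}. If the coefficients of $f$ and $g$ are bounded by a fixed multiple of $\gamma$, its constant is
\[
\gamma^{-1}e^{O(r)}\Bigl(Je^{\frac{r^2}{8\sigma^2}}+e^{\frac{r^2}{6\sigma^2}}\Bigr),\qquad r\to\infty .
\]
The theorem covers every amplitude ratio, and shows that the exponent $r^2/(4\sigma^2)$ can only occur for very large ratios. We then prove that both terms are optimal up to $e^{O(r)}$, see Theorem \ref{thm:sharp}, and that no pattern with period in $\beta\N$ and fewer than $4/\beta$ samples per unit length gives uniqueness, see Theorem \ref{thm:density}. A version for finitely many noisy samples follows, see Theorem \ref{thm:finite}.

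Several ingredients come from earlier work. Jaming \cite{Ja} showed that an entire function of finite order is determined by its modulus on two lines meeting at an irrational angle; see \cite{Pe,We} for extensions. Bodmann and Hammen \cite{BH} used this principle to determine vectors in $\C^d$ from $4d-4$ magnitudes. Our uniqueness statement is another instance of it. The passage from Gaussian shift-invariant functions to periodic entire functions appears in \cite{Gr}, and phase propagation along anchor points is taken from \cite{CWX,GL2}. The new step is a quantitative two-line theorem for products of coefficients, Theorem \ref{thm:local}. It combines a minimum modulus theorem with the classical small divisor estimate for the equation $\ell(\lambda w)-\ell(w)=q(w)$.

Section \ref{sec:prelim} fixes the notation and rewrites the measurements in terms of Laurent series. Section \ref{sec:unique} treats uniqueness and Section \ref{sec:stable} stability. Section \ref{sec:optimal} contains the lower bounds, and Section \ref{sec:finite} deals with finite noisy data. The lemmas are proved in Appendix \ref{app}.

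\section{Preliminaries}\label{sec:prelim}

Throughout, $f=\sum_kc_k\varphi(\cdot-\beta k)$ and $g=\sum_kd_k\varphi(\cdot-\beta k)$ belong to $\V$. We write
\[
\alpha:=\frac{\beta^2}{4\sigma^2},\qquad x_+:=\max\{x,0\}.
\]

\subsection{The STLCT measurements}
Let $\mathbf A$ be a real $2\times2$ matrix with determinant one and first row $(a,b)$, where $b>0$. As in \cite{CWX}, we use the window $\check\varphi(s)=e^{i\pi as^2/b}\varphi(s)$. The squared magnitude of the STLCT is
\[
|S^{\mathbf A}_{\check\varphi}f(x,t)|^2
=\frac1b\Bigl|\int_\R f(s)\,\overline{\check\varphi(s-x)}\,e^{\frac{i\pi}b(as^2-2st)}\,ds\Bigr|^2 .
\]
The Gabor transform is the case $(a,b)=(0,1)$. We work in the sheared coordinates
\[
Y_f(x,\omega):=|S^{\mathbf A}_{\check\varphi}f(x,ax+b\omega)|^2 .
\]
The following computation is known, cf.\ \cite{CWX,GL1}.

\begin{lemma}\label{lem:formula}
We have $Y_f(x,\omega)=\frac{\pi\sigma^2}b e^{-2\pi^2\sigma^2\omega^2}Q_f(x,\omega)$, where
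\begin{align}
Q_f(x,\omega)&:=\Bigl|\sum_kc_ke^{-\alpha(x/\beta-k)^2}e^{-\pi i\beta k\omega}\Bigr|^2
=\sum_{s\in\Z}B_f(s,\omega)\,e^{-\frac\alpha2(2x/\beta-s)^2},\label{eq:Q}\\
B_f(s,\omega)&:=\sum_{k+l=s}c_k\overline{c_l}\,e^{-\frac\alpha2(k-l)^2}e^{-\pi i\beta(k-l)\omega}.\label{eq:B}
\end{align}
\end{lemma}

On $\frac\beta2\Z$, formula \eqref{eq:Q} is a discrete convolution. Inverting it is the counterpart of the biorthogonal expansion in \cite{GL2}.

\begin{lemma}\label{lem:deconv}
There are $C,\eta>0$ and a sequence $\psi$, depending only on $\sigma$ and $\beta$, such that $|\psi(n)|\le Ce^{-\eta\beta|n|}$ and
\begin{equation}\label{eq:deconv}
B_f(s,\omega)=\sum_{n\in\Z}\psi(s-n)\,Q_f\bigl(\tfrac{\beta n}2,\omega\bigr).
\end{equation}
Moreover, $\|c\|_\infty$ and $\|f\|_{L^\infty(\R)}$ are equivalent norms on $\V$.
\end{lemma}

\subsection{The sampling set and the discrepancies}
Fix $\omega_1,\omega_2\in\R$ and set
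\[
\theta:=\pi\beta(\omega_2-\omega_1),\qquad\lambda:=e^{-2i\theta}.
\]
Our data are the numbers
\begin{equation}\label{eq:data}
Y_f\bigl(\tfrac{\beta n}2,\omega_\mu\bigr),\qquad n\in\Z,\quad\mu=1,2 .
\end{equation}
Thus the STLCT magnitude is sampled twice on each line of $\frac\beta2\Z\times\R$. For an interval $I$, define
\begin{align*}
\Delta_I(f,g)&:=\max_{\mu=1,2}\ \sup_{n\in\Z}\ e^{-\eta\dist(\beta n/2,I)}\bigl|(Y_f-Y_g)\bigl(\tfrac{\beta n}2,\omega_\mu\bigr)\bigr|,\\
\Delta_{\rm sd}(f,g)&:=\sup_{n\in\Z}\ b\int_\R\bigl|(Y_f-Y_g)\bigl(\tfrac{\beta n}2,\omega\bigr)\bigr|\,d\omega .
\end{align*}
The first quantity is at most the uniform distance between the data \eqref{eq:data} of $f$ and of $g$. The second is the semi-discrete discrepancy in \eqref{eq:CWX}.

From now on, $C,C_0,C_1,\dots$ denote positive constants that depend only on $\sigma,\beta,b,\omega_1,\omega_2$, and $C$ may change from line to line. Replacing $f$ by $f(\beta\,\cdot)$ changes $(\beta,\sigma)$ to $(1,\sigma/\beta)$ and $Q_f(x,\omega)$ to $Q_f(\beta x,\omega/\beta)$. In the proofs of Sections \ref{sec:stable} and \ref{sec:optimal} we may therefore assume that
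\begin{equation}\label{eq:norm}
\beta=1,\qquad\varphi(t)=e^{-2\alpha t^2}.
\end{equation}

\subsection{Local Laurent series}
For a holomorphic function $F(w)=\sum_k\widehat F(k)w^k$ on an annulus centered at $0$, put $F^*(w):=\overline{F(\overline w)}$ and
\[
A_1^F(w):=F(w)F^*(w),\qquad A_2^F(w):=F(\lambda w)F^*(w).
\]
To $f\in\V$ and $j\in\Z$ we attach the function
\begin{equation}\label{eq:F}
F_{f,j}(w):=\sum_{k\in\Z}c_{j+k}\,e^{-\pi i\beta k\omega_1}e^{-\alpha k^2}w^k,\qquad w\in\C\setminus\{0\}.
\end{equation}

\begin{lemma}\label{lem:A}
For $F=F_{f,j}$ and $\mu=1,2$,
\[
A_\mu^F(w)=\sum_{s\in\Z}B_f(2j+s,\omega_\mu)\,e^{-\frac\alpha2s^2}e^{-i(\mu-1)s\theta}\,w^s .
\]
\end{lemma}

\section{Uniqueness of STLCT phase retrieval from two samples per window position}\label{sec:unique}

Let $F=F_{f,0}$. By Lemmas \ref{lem:formula}--\ref{lem:A}, the functions $A_1=A_1^F$ and $A_2=A_2^F$ are explicit linear transforms of the data \eqref{eq:data}. Uniqueness could now be deduced from the two-line theorems in \cite{Pe,We}. We give a direct argument, which yields a reconstruction formula and exhibits the small divisors $\lambda^k-1$.

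\begin{theorem}\label{thm:unique}
The data \eqref{eq:data} determine every $f\in\V$ up to a unimodular constant if and only if $\theta/\pi$ is irrational.

In that case, $f=0$ if $A_1\equiv0$. Otherwise, choose a circle $|w|=R$ on which $A_1$ has no zeros. Let $2n$ be the winding number of $A_1$ along this circle, and let $\sum_kq_kw^k$ be a holomorphic logarithm of $A_2/A_1$ near it. Then, for some $\tau\in\T$,
\begin{equation}\label{eq:recon}
F(w)=\tau\Bigl(\frac wR\Bigr)^n\exp\Bigl(\frac1{4\pi}\int_0^{2\pi}\log|A_1(Re^{it})|\,dt+\sum_{k\ne0}\frac{q_kw^k}{\lambda^k-1}\Bigr),\qquad|w|=R,
\end{equation}
and $c_k=e^{\alpha k^2+\pi i\beta k\omega_1}\widehat F(k)$.
\end{theorem}

\begin{proof}
Let $\theta/\pi$ be irrational. If $A_1\equiv0$, then $F\equiv0$. Otherwise $F$ has no zeros near the chosen circle. There we can write $F(w)=(w/R)^ne^{\ell(w)}$ with $n\in\Z$ and a holomorphic function $\ell(w)=\sum_k\ell_kw^k$. Then
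\[
A_1(w)=(w/R)^{2n}e^{\ell(w)+\ell^*(w)},\qquad \frac{A_2(w)}{A_1(w)}=\lambda^ne^{\ell(\lambda w)-\ell(w)}.
\]
Hence $A_1$ has winding number $2n$, the mean of $\log|A_1|$ over the circle is $2\operatorname{Re}\ell_0$, and $q_k=(\lambda^k-1)\ell_k$ for $k\neq0$. This proves \eqref{eq:recon} with $\tau=e^{i\operatorname{Im}\ell_0}$.

For the converse, let $n\ge1$ and $\varepsilon\in\R$, and put
\begin{equation}\label{eq:gne}
g_{n,\varepsilon}:=\varphi+i\varepsilon e^{\pi i\beta n\omega_1}\varphi(\cdot-\beta n).
\end{equation}
By \eqref{eq:Q},
\begin{equation}\label{eq:Qgne}
Q_{g_{n,\varepsilon}}(\beta x,\omega)=e^{-2\alpha x^2}+\varepsilon^2e^{-2\alpha(x-n)^2}
+2\varepsilon\sin\bigl(\pi\beta n(\omega-\omega_1)\bigr)e^{-\alpha x^2-\alpha(x-n)^2}.
\end{equation}
If $\sin n\theta=0$, the linearly independent signals $g_{n,1}$ and $g_{n,-1}$ have the same data.
\end{proof}

\section{Stability of STLCT phase retrieval from two samples per window position}\label{sec:stable}

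We use the anchor point condition of \cite{CWX,GL2}, and allow $r$ to be any upper bound for the gaps.

\smallskip
\noindent\textbf{Condition $(\mathbf P)$.} There are $\gamma,r>0$ and $J\ge2$ points $p_1<\dots<p_J$ such that $|f(p_j)|\ge\gamma$ for $1\le j\le J$ and $p_{j+1}-p_j\le r$ for $1\le j<J$.

\smallskip
The denominators in \eqref{eq:recon} call for a quantitative form of irrationality.

\smallskip
\noindent\textbf{Condition $(\mathbf D)$.} There are $\kappa,\nu>0$ such that $|\sin n\theta|\ge\kappa n^{-\nu}$ for all integers $n\ge1$.

\smallskip
This condition involves only the sampling set. It holds for almost every pair $(\omega_1,\omega_2)$. By Liouville's theorem, it also holds whenever $\beta(\omega_2-\omega_1)$ is an irrational algebraic number, for instance for $\omega_1=0$ and $\omega_2=\sqrt2/\beta$. Remark \ref{rem:arith} shows that irrationality alone is not enough.

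\subsection{A local estimate}
The proof of \eqref{eq:CWX} estimates products of values of $f$. We estimate products of coefficients instead, which halves the exponent.

\begin{theorem}\label{thm:local}
For all $f,g\in\V$ and $k,l\in\Z$,
\begin{equation}\label{eq:local-sd}
|c_k\overline{c_l}-d_k\overline{d_l}|\le Ce^{\frac{\beta^2(k-l)^2}{8\sigma^2}}\Delta_{\rm sd}(f,g).
\end{equation}
If Condition $(\mathbf D)$ holds, $\|c\|_\infty,\|d\|_\infty\le M$ and $c_l\ne0$, then for every interval $I$,
\begin{equation}\label{eq:local}
|c_k\overline{c_l}-d_k\overline{d_l}|
\le e^{\frac{\beta^2(k-l)^2}{8\sigma^2}}\,
e^{C\left(1+|k-l|+\dist(\beta l,I)+\sqrt{\log(M/|c_l|)}\right)}\,\Delta_I(f,g).
\end{equation}
\end{theorem}

The proof rests on two lemmas. Write
\[
U(R,\rho):=\{w\in\C:\ Re^{-\rho}\le|w|\le Re^\rho\}.
\]
The first lemma finds an annulus on which a series such as \eqref{eq:F} is comparable to its largest coefficient. We will apply it with $\log(M/m)$ as large as a multiple of $(k-l)^2$. The square root in the definition of $L$ is what keeps the resulting loss out of the quadratic exponent.

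\begin{lemma}\label{lem:annulus}
Let $F\not\equiv0$ be a Laurent series with $|\widehat F(k)|\le Me^{-\alpha k^2}$ for all $k$. Put
\[
m:=\max_k|\widehat F(k)|,\qquad L:=1+\sqrt{\log(M/m)}.
\]
There are a constant $C_1$, depending only on $\alpha$, and a radius $R\in[1,e]$ such that
\[
me^{-C_1L}\le|F(w)|\le me^{C_1L},\qquad w\in U(R,e^{-C_1L}).
\]
\end{lemma}

The second lemma is a perturbation estimate for \eqref{eq:recon}.

\begin{lemma}\label{lem:divisor}
Assume Condition $(\mathbf D)$, and let $R>0$, $0<\rho\le1$ and $0\le\varepsilon\le\frac12$. Let $F,G$ be holomorphic on $\C\setminus\{0\}$. Suppose that, on $U(R,\rho)$, the function $F$ has no zeros and
\[
\bigl|A_\mu^G/A_\mu^F-1\bigr|\le\varepsilon,\qquad\mu=1,2 .
\]
Then on $|w|=R$ we have $G=\tau Fe^h$, where $\tau\in\T$ is constant and $|h|\le C\varepsilon\rho^{-\nu-1}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:local}]
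Assume \eqref{eq:norm}. By \eqref{eq:B},
\[
c_k\overline{c_l}\,e^{-\frac\alpha2(k-l)^2}=\frac12\int_{-1}^1B_f(k+l,\omega)\,e^{\pi i(k-l)\omega}\,d\omega .
\]
Subtract the same identity for $g$ and insert \eqref{eq:deconv}. Since $\psi$ is summable and $|Q_f-Q_g|\le C|Y_f-Y_g|$ for $|\omega|\le1$, we obtain \eqref{eq:local-sd}.

To prove \eqref{eq:local}, put $j=\lfloor(k+l)/2\rfloor$, $k'=k-j$ and $l'=l-j$. Then
\begin{equation}\label{eq:kl}
|k'|,|l'|\le|k-l|,\qquad k'^2+l'^2\le\tfrac12(k-l)^2+\tfrac12 .
\end{equation}
Let $F=F_{f,j}$ and $G=F_{g,j}$. By Lemma \ref{lem:deconv},
\[
|(B_f-B_g)(s,\omega_\mu)|\le C\sum_ne^{-\eta|s-n|}e^{\eta\dist(n/2,I)}\Delta_I(f,g)\le Ce^{\eta\dist(s/2,I)}\Delta_I(f,g).
\]
Lemma \ref{lem:A} then gives, for $e^{-2}\le|w|\le e^2$ and $\mu=1,2$,
\begin{equation}\label{eq:delta}
|A_\mu^F(w)-A_\mu^G(w)|\le\delta:=Ce^{\eta\dist(j,I)}\Delta_I(f,g).
\end{equation}
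Let $m$ be the largest modulus of a Laurent coefficient of $F$ or $G$, and let $L=1+\sqrt{\log(M/m)}$. Since $m\ge|c_l|e^{-\alpha l'^2}$,
\begin{equation}\label{eq:L}
L\le1+\sqrt\alpha\,|k-l|+\sqrt{\log(M/|c_l|)}.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
E:=\Bigl|\widehat F(k')\overline{\widehat F(l')}-\widehat G(k')\overline{\widehat G(l')}\Bigr|\le e^{C(L+|k-l|)}\delta .
\end{equation}
We have $E=e^{-\alpha(k'^2+l'^2)}|c_k\overline{c_l}-d_k\overline{d_l}|$ and $\dist(j,I)\le\dist(l,I)+|k-l|$. Therefore \eqref{eq:kl}--\eqref{eq:claim} imply \eqref{eq:local}.

The claim is symmetric in $F$ and $G$, so we may assume that $m$ is attained by a coefficient of $F$. Take $R$ and $\rho=e^{-C_1L}$ from Lemma \ref{lem:annulus}. The annulus $U(R,\rho)$ is invariant under rotation and conjugation. Hence $|A_\mu^F|\ge m^2e^{-2C_1L}$ there, and \eqref{eq:delta} gives
\[
\bigl|A_\mu^G/A_\mu^F-1\bigr|\le\varepsilon:=e^{2C_1L}\delta/m^2\qquad\text{on }U(R,\rho).
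\]
Since $L\ge1$, we can fix $C_2$ so large that $\delta\le e^{-C_2L}m^2$ implies both $\varepsilon\le\frac12$ and $C\varepsilon\rho^{-\nu-1}\le1$, where $C$ is the constant of Lemma \ref{lem:divisor}.

\smallskip
\noindent\textbf{Case 1:} $\delta>e^{-C_2L}m^2$. Then $E\le2m^2\le2e^{C_2L}\delta$.

\smallskip
\noindent\textbf{Case 2:} $\delta\le e^{-C_2L}m^2$. Lemma \ref{lem:divisor} gives $G=\tau Fe^h$ on $|w|=R$, with $|h|\le C\varepsilon\rho^{-\nu-1}\le1$. On this circle,
\[
|G-\tau F|\le2|h||F|\le e^{CL}\delta/m .
\]
As $1\le R\le e$, Cauchy's estimate yields $|\widehat G(n)-\tau\widehat F(n)|\le e^{CL+|n|}\delta/m$ for all $n\in\Z$. Consequently,
\[
E\le m\,|\widehat G(k')-\tau\widehat F(k')|+m\,|\widehat G(l')-\tau\widehat F(l')|\le2e^{CL+|k-l|}\delta .
\]
This proves \eqref{eq:claim}.
\end{proof}

\subsection{The global estimate}
Let $M\ge\gamma$ bound the coefficients. A Gaussian of height $M$ stays above the level $\gamma$ up to the distance
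\[
u:=\sigma\sqrt{2\log(M/\gamma)}
\]
from its center. So the coefficient responsible for an anchor point may lie about $u$ away from it. The stability constant depends on how $2u$ compares with $r$. Define
\begin{equation}\label{eq:K}
K_1:=\frac{JM}{\gamma^2}\exp\Bigl(\frac{r^2}{4\sigma^2}-\frac{(r-2u)_+^2}{8\sigma^2}\Bigr),\qquad
K_2:=\frac1\gamma\exp\Bigl(\frac{r^2}{4\sigma^2}-\frac{(r-2u)_+^2}{12\sigma^2}\Bigr).
\end{equation}

\begin{theorem}\label{thm:main}
Assume Condition $(\mathbf D)$. Let $f\in\V$ satisfy Condition $(\mathbf P)$, and set $I=[p_1-r,p_J+r]$. Let $g\in\V$ and $M\ge\max\{\gamma,\|c\|_\infty,\|d\|_\infty\}$. Then
\begin{equation}\label{eq:main}
\min_{\tau\in\T}\|f-\tau g\|_{L^\infty(I)}\le e^{C(1+r+u)}\,(K_1+K_2)\,\min\{\Delta_I(f,g),\Delta_{\rm sd}(f,g)\},
\end{equation}
where $C$ depends only on $\sigma,\beta,b,\omega_1,\omega_2$. If the norm on the left is taken over $[p_1,p_J]$, the term $K_2$ can be omitted.
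\end{theorem}

\begin{remark}[Comparison with \cite{CWX,GL2}]
The stability theorems of \cite{CWX,GL2} use all frequencies at each window position, whereas $\Delta_I$ uses two. For fixed $M/\gamma$ and $r\to\infty$, we have
\[
K_1=\gamma^{-1}Je^{\frac{r^2}{8\sigma^2}+O(r)},\qquad K_2=\gamma^{-1}e^{\frac{r^2}{6\sigma^2}+O(r)} .
\]
Thus \eqref{eq:main} also improves \eqref{eq:CWX} for the semi-discrete data used there. The factor $e^{Cu}$ grows more slowly than any positive power of $M/\gamma$. On the other hand, \eqref{eq:CWX} needs amplitude bounds only on $I$, while $M$ is a global bound. For semi-discrete data and $r\le2u$, our estimate gives no gain.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume \eqref{eq:norm}, so that $Me^{-2\alpha u^2}=\gamma$ and $1/(4\sigma^2)=\alpha$. Let $\Delta$ be the minimum in \eqref{eq:main}. We write $X\preceq X'$ for $X\le e^{C(1+r+u)}X'$. We will use the identities
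\begin{align}
\tfrac12(r+2v)^2-4v^2&=r^2-\tfrac12(r-2v)^2,\label{eq:id1}\\
\tfrac23(r+v)^2-2v^2&=r^2-\tfrac13(r-2v)^2.\label{eq:id2}
\end{align}

\smallskip
\noindent\textbf{Step 1: Anchor coefficients.}
Fix $C_0$ so that $2\sum_{n\ge0}e^{-2\alpha(C_0+n)^2}\le\frac12$. Since $(u+y)^2\ge u^2+y^2$ for $y\ge0$,
\[
\sum_{|p_j-k|>u+C_0}|c_k|\varphi(p_j-k)\le\gamma\sum_{|p_j-k|>u+C_0}e^{-2\alpha(|p_j-k|-u)^2}\le\frac\gamma2 .
\]
The series for $f(p_j)$ has at most $2u+2C_0+1$ other terms, and their moduli add up to at least $\gamma/2$. Hence there is $k_j\in\Z$ with
\begin{equation}\label{eq:anchor}
v_j:=|p_j-k_j|\le u+C_0,\qquad|c_{k_j}|\ge\frac{\gamma\,e^{2\alpha v_j^2}}{4u+4C_0+2}.
\end{equation}
In particular, $\dist(k_j,I)+\sqrt{\log(M/|c_{k_j}|)}\le C(1+u)$. Theorem \ref{thm:local} now gives
\begin{equation}\label{eq:prod}
|c_k\overline{c_{k_j}}-d_k\overline{d_{k_j}}|\preceq e^{\frac\alpha2(k-k_j)^2+C|k-k_j|}\Delta,\qquad k\in\Z .
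\end{equation}
We also record that
\begin{equation}\label{eq:v}
(r-2v)^2\ge(r-2u-2C_0)_+^2\ge(r-2u)_+^2-4C_0r\qquad\text{for }0\le v\le u+C_0 .
\end{equation}
For each $j$, choose $\tau_j\in\T$ such that $\tau_jd_{k_j}=|d_{k_j}|\,c_{k_j}/|c_{k_j}|$.

\smallskip
\noindent\textbf{Step 2: The error near one anchor point.}
Fix $j$ and write $l=k_j$. We have
\[
(c_k-\tau_jd_k)\overline{c_l}=(c_k\overline{c_l}-d_k\overline{d_l})+\tau_jd_k\,\overline{(\tau_jd_l-c_l)}
\]
and
\[
|\tau_jd_l-c_l|=\bigl||d_l|-|c_l|\bigr|\le\frac{\bigl||d_l|^2-|c_l|^2\bigr|}{|c_l|}.
\]
By \eqref{eq:anchor} and \eqref{eq:prod},
\begin{equation}\label{eq:coef}
|c_k-\tau_jd_k|\preceq\Bigl(\frac1\gamma e^{\frac\alpha2(k-l)^2+C|k-l|-2\alpha v_j^2}+\frac M{\gamma^2}\Bigr)\Delta,\qquad k\in\Z .
\end{equation}
Let $|t-p_j|\le r$. Put $y=r+v_j$ and $\xi=|t-k|$, so that $|k-l|\le y+\xi$. Completing the square gives
\[
-2\xi^2+\tfrac12(y+\xi)^2=\tfrac23y^2-\tfrac32\bigl(\xi-\tfrac y3\bigr)^2 .
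\]
It follows that
\[
\sum_k\varphi(t-k)\,e^{\frac\alpha2(k-l)^2+C|k-l|}
\le e^{\frac{2\alpha}3y^2+Cy}\sum_ke^{-\frac{3\alpha}2(|t-k|-y/3)^2+C|t-k|}\preceq e^{\frac{2\alpha}3y^2}.
\]
Multiply \eqref{eq:coef} by $\varphi(t-k)$ and sum over $k$. Using \eqref{eq:id2} and then \eqref{eq:v}, we obtain
\begin{equation}\label{eq:near}
|f(t)-\tau_jg(t)|\preceq\Bigl(\frac1\gamma e^{\alpha r^2-\frac\alpha3(r-2v_j)^2}+\frac M{\gamma^2}\Bigr)\Delta\preceq(K_2+K_1)\Delta .
\end{equation}
If $|t-p_j|\le r/2$, we may take $y=r/2+v_j$ instead. The first term in the parentheses is then at most $\gamma^{-1}e^{\alpha r^2/4}\le K_1$, so $K_2$ is not needed.

\smallskip
\noindent\textbf{Step 3: Phase propagation.}
For $1\le j<J$, put
\[
z=c_{k_{j+1}}\overline{c_{k_j}},\qquad z'=d_{k_{j+1}}\overline{d_{k_j}},\qquad\zeta=\tau_{j+1}\overline{\tau_j}.
\]
Then $\zeta z'=|z'|z/|z|$, and therefore
\[
|\tau_{j+1}-\tau_j|\,|z|=|\zeta z-z|\le|\zeta z-\zeta z'|+|\zeta z'-z|\le2|z-z'| .
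\]
Let $v=(v_j+v_{j+1})/2$. We have $|k_{j+1}-k_j|\le r+2v$ and $v_j^2+v_{j+1}^2\ge2v^2$. By \eqref{eq:anchor} and \eqref{eq:prod}, followed by \eqref{eq:id1} and \eqref{eq:v},
\[
|\tau_{j+1}-\tau_j|\preceq\frac\Delta{\gamma^2}\,e^{\frac\alpha2(r+2v)^2-4\alpha v^2}
\preceq\frac\Delta{\gamma^2}\,e^{\alpha r^2-\frac\alpha2(r-2u)_+^2}=\frac{K_1\Delta}{JM}.
\]
Summing at most $J-1$ of these bounds gives $|\tau_j-\tau_1|\preceq K_1\Delta/M$ for all $j$.

Every $t\in I$ is within distance $r$ of some $p_j$. Since $|g(t)|\le CM$, estimate \eqref{eq:near} yields
\[
|f(t)-\tau_1g(t)|\le|f(t)-\tau_jg(t)|+|\tau_j-\tau_1||g(t)|\preceq(K_1+K_2)\Delta .
\]
Every $t\in[p_1,p_J]$ is within distance $r/2$ of some $p_j$, which gives the last assertion.
\end{proof}

\section{Optimality of the stability constant and of the sampling rate}\label{sec:optimal}

\subsection{The stability constant}
Put
\[
\Delta_*(f,g):=\sup_{x,\omega\in\R}|Q_f(x,\omega)-Q_g(x,\omega)| .
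\]
By Lemma \ref{lem:formula}, both $\Delta_I$ and $\Delta_{\rm sd}$ are at most $C\Delta_*$. The same holds for the $L^1$-norm and the $L^\infty$-norm of $Y_f-Y_g$ on any vertical line. The next theorem therefore shows that, for large gaps, knowing the STLCT magnitude on the whole plane improves the worst-case constant by at most a factor $e^{C(1+r+u)}$. The examples are variations on the two-Gaussian example of \cite{AG}.

\begin{theorem}\label{thm:sharp}
Let $M>\gamma>0$, $J\ge2$ and $r\ge\max\{\beta,2u\}$. There are $f,g\in\V$ with $\|c\|_\infty,\|d\|_\infty\le M$ such that $f$ satisfies Condition $(\mathbf P)$ with these parameters and, for $I=[p_1-r,p_J+r]$,
\[
\min_{\tau\in\T}\|f-\tau g\|_{L^\infty(I)}\ge e^{-C(1+r)}(K_1+K_2)\,\Delta_*(f,g)>0 .
\]
\end{theorem}

\begin{proof}
Assume \eqref{eq:norm}. Since $r\ge2u$ and $\gamma=Me^{-2\alpha u^2}$, identities \eqref{eq:id1} and \eqref{eq:id2} give
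\[
K_1=\frac JMe^{\frac\alpha2(r+2u)^2},\qquad K_2=\frac1Me^{\frac{2\alpha}3(r+u)^2}.
\]
It suffices to construct one pair for each of the two terms. In both constructions $g$ is not a unimodular multiple of $f$, so $\Delta_*(f,g)>0$ by Theorem \ref{thm:unique}.

\smallskip
\noindent\textbf{The term $K_1$.}
Let $N=\lfloor J/2\rfloor$ and $D=\lfloor r+2u\rfloor$. Then $D\ge1$ and $D>2u>0$. For small $\varepsilon>0$, put
\[
f=M\sum_{n=0}^N\varphi(\cdot-nD),\qquad g=M\sum_{n=0}^Ne^{in\varepsilon}\varphi(\cdot-nD).
\]
We have $f>\gamma$ at the $2N$ points $nD+u$ and $(n+1)D-u$, $0\le n<N$. Their gaps equal $D-2u$ or $2u$, and so are at most $r$. If $J$ is odd, we add one anchor point just to the right of $u$. Then Condition $(\mathbf P)$ holds and $[0,ND]\subset I$. By \eqref{eq:Q} and \eqref{eq:B},
\[
\Delta_*(f,g)\le M^2\varepsilon\sup_x\sum_{n\ne n'}|n-n'|\,e^{-\frac\alpha2(n-n')^2D^2}e^{-\frac\alpha2(2x-(n+n')D)^2}\le CM^2\varepsilon\,e^{-\frac\alpha2D^2}.
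\]
Since $f(0)=f(ND)$, we have $2\|f-\tau g\|_{L^\infty(I)}\ge|g(ND)-g(0)|$ for every $\tau\in\T$. As $\varepsilon\to0$,
\[
g(ND)-g(0)=iM\varepsilon\sum_{0\le n<N/2}(N-2n)\bigl(\varphi(nD)-\varphi((N-n)D)\bigr)+O(\varepsilon^2).
\]
All terms of this sum are nonnegative, and the term $n=0$ is at least $N(1-e^{-2\alpha})$. Also $N\ge J/3$. For small $\varepsilon$ we conclude that
\[
\frac{\min_\tau\|f-\tau g\|_{L^\infty(I)}}{\Delta_*(f,g)}\ge\frac J{CM}e^{\frac\alpha2D^2}\ge e^{-C(1+r)}K_1 .
\]

\smallskip
\noindent\textbf{The term $K_2$.}
Let $t=r+u$ and $D=\lceil4t/3\rceil$. Put
\[
f=M\varphi,\qquad g=f+\varepsilon\varphi(\cdot-D),\qquad0<\varepsilon\le Me^{-\frac\alpha2D^2}.
\]
Any points $0=p_1<\dots<p_J=u$ satisfy Condition $(\mathbf P)$, and then $t\in I$. We have
\[
\Delta_*(f,g)\le2M\varepsilon e^{-\frac\alpha2D^2}+\varepsilon^2\le3M\varepsilon e^{-\frac\alpha2D^2},
\]
while $|f(t)-\tau g(t)|\ge g(t)-f(t)=\varepsilon e^{-2\alpha(D-t)^2}$ for every $\tau\in\T$. Since
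\[
\tfrac12D^2-2(D-t)^2=\tfrac23t^2-\tfrac32\bigl(D-\tfrac43t\bigr)^2\ge\tfrac23t^2-\tfrac32,
\]
the ratio of the distance to $\Delta_*(f,g)$ is at least $K_2/C$.
\end{proof}

Taking $r=2u$ shows that the exponent $r^2/(4\sigma^2)$ of \eqref{eq:CWX} is attained when $M/\gamma=e^{r^2/(8\sigma^2)}$.

\begin{remark}[An arithmetic condition is necessary]\label{rem:arith}
Let $I$ be a compact interval of positive length. Let $\chi_n>0$ be the distance in $L^\infty(I)$ from $\varphi(\cdot-\beta n)$ to $\C\varphi$. For the signals \eqref{eq:gne} with $\varepsilon>0$, we have
\[
\min_{\tau\in\T}\|\varphi-\tau g_{n,\varepsilon}\|_{L^\infty(I)}\ge\varepsilon\chi_n,\qquad
\Delta_I(\varphi,g_{n,\varepsilon})\le C(\varepsilon|\sin n\theta|+\varepsilon^2),
\]
where the second bound follows from \eqref{eq:Qgne}. Letting $\varepsilon\to0$, we see that a Lipschitz estimate at $f=\varphi$ in terms of $\Delta_I$ forces $\inf_{n\ge1}|\sin n\theta|/\chi_n>0$. This infimum vanishes on a $G_\delta$ set of angles containing $\pi\mathbb Q$. By Baire's theorem, that set also contains irrational multiples of $\pi$.
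\end{remark}

\subsection{The sampling rate}
The data \eqref{eq:data} consist of four samples per step $\beta$. We show that a periodic pattern cannot use fewer. The proof applies the non-immersion argument of Heinosaari, Mazzarella and Wolf \cite{HMW} to signals with a long period.

\begin{theorem}\label{thm:density}
Let $N\in\N$, let $\Gamma_0\subset\R^2$ have fewer than $4N$ points, and put $\Gamma=\Gamma_0+(N\beta\Z\times\{0\})$. Then there are periodic $f,g\in\V$ such that $Y_f=Y_g$ on $\Gamma$ and $g\notin\T f$.
\end{theorem}

\begin{proof}
Let $m=\#\Gamma_0$. Let $n$ be a power of two, and set $P=\lceil(n+1)/N\rceil$. Since $m/N<4$, we can take $n$ so large that $mP\le4n-3$. Choose a complex subspace $W$ of dimension $n+1$ in the space of $PN$-periodic sequences, and fix a Hermitian inner product on $W$.

For $c\in W$, the function $Q_f$ is $PN\beta$-periodic in $x$ by \eqref{eq:Q}. Hence $Y_f|_\Gamma$ is determined by $mP$ numbers $|\phi_j(c)|^2$, where the $\phi_j$ are linear forms on $W$. Suppose that these numbers determine every $c\in W$ up to a unimodular constant. On unit vectors, the map $c\mapsto(|\phi_j(c)|^2)_j$ induces a smooth map
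\[
\Phi:\C P^n\to\R^{mP}\subset\R^{4n-3}.
\]
A nonzero tangent vector at $[c]$ is represented by a nonzero $h\perp c$. Its image under the differential is $\bigl(2\operatorname{Re}(\phi_j(c)\overline{\phi_j(h)})\bigr)_j$. If this image were zero, the linearly independent vectors $c+h$ and $c-h$ would have the same data. Thus $\Phi$ is an immersion into $\R^{4n-3}$, and its normal bundle has rank $2n-3$.

We have $H^*(\C P^n;\Z_2)=\Z_2[x]/(x^{n+1})$ with $\deg x=2$, and the total Stiefel--Whitney class of $\C P^n$ is $(1+x)^{n+1}$, see \cite[\S14]{MS}. As $n$ is a power of two, $(1+x)^{2n}=1+x^{2n}=1$. By the Whitney product formula, the normal bundle has total class $(1+x)^{n-1}$. This class is nonzero in degree $2n-2$, which is impossible for a bundle of rank $2n-3$.
\end{proof}

One of the two signals in Theorem \ref{thm:density} is nonzero. Being periodic, it satisfies Condition $(\mathbf P)$ with fixed $r,\gamma$ and arbitrarily large $J$. By analyticity, the two signals do not agree up to a unimodular constant on any interval. So no analogue of Theorem \ref{thm:main} holds for $\Gamma$. The corresponding question for non-periodic patterns is not settled here.

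\section{Robust recovery from finitely many noisy phaseless STLCT samples}\label{sec:finite}

The exponential weight in $\Delta_I$ allows us to discard the samples far from $I$.

\begin{theorem}\label{thm:finite}
Assume Condition $(\mathbf D)$. Let $f\in\V$ satisfy Condition $(\mathbf P)$, let $I=[p_1-r,p_J+r]$, and let $M\ge\max\{\gamma,\|c\|_\infty\}$. For $0<\delta\le M^2$, put
\[
T=\eta^{-1}\log(M^2/\delta),\qquad\mathcal N=\{n\in\Z:\ \dist(\beta n/2,I)\le T\}.
\]
Suppose that $|y_{n,\mu}-Y_f(\frac{\beta n}2,\omega_\mu)|\le\delta$ for $n\in\mathcal N$ and $\mu=1,2$. Then every $g\in\V$ with
\begin{equation}\label{eq:fit}
\|d\|_\infty\le M,\qquad\max_{n\in\mathcal N,\ \mu=1,2}\bigl|y_{n,\mu}-Y_g\bigl(\tfrac{\beta n}2,\omega_\mu\bigr)\bigr|\le2\delta
\end{equation}
satisfies
\[
\min_{\tau\in\T}\|f-\tau g\|_{L^\infty(I)}\le e^{C(1+r+u)}(K_1+K_2)\,\delta .
\]
Some $g$ with finitely many nonzero coefficients satisfies \eqref{eq:fit}. The number of samples used is at most
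\[
\frac{4|I|}\beta+\frac8{\beta\eta}\log\frac{M^2}\delta+2 .
\]
\end{theorem}

\begin{proof}
At the sampling points with $n\in\mathcal N$, we have $|Y_f-Y_g|\le3\delta$. At the other sampling points, $|Y_f-Y_g|\le CM^2$ by Lemma \ref{lem:formula}, and the weight in $\Delta_I$ is at most $e^{-\eta T}=\delta/M^2$. Hence $\Delta_I(f,g)\le C\delta$, and Theorem \ref{thm:main} applies. By \eqref{eq:Q}, every sufficiently long symmetric partial sum of the series for $f$ satisfies \eqref{eq:fit}. Finally, $\#\mathcal N\le\frac2\beta(|I|+2T)+1$.
\end{proof}

\begin{remark}[Comparison with \cite{CWX}]
In \cite[Theorem 5.4]{CWX}, the number of samples per window position tends to infinity as the tolerance decreases or the interval grows. Here it is always two. However, \cite{CWX} provides an explicit algorithm, whereas \eqref{eq:fit} is a nonconvex feasibility problem whose computational cost we do not estimate.
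\end{remark}

\appendix

\section{Proofs of the lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:formula}}
For $t=ax+b\omega$, we have
\[
\overline{\check\varphi(s-x)}\,e^{\frac{i\pi}b(as^2-2st)}=e^{-i\pi ax^2/b}\,\varphi(s-x)\,e^{-2\pi is\omega}.
\]
Moreover,
\[
\int_\R\varphi(s-\beta k)\varphi(s-x)e^{-2\pi is\omega}\,ds
=\sigma\sqrt\pi\,e^{-\frac{(x-\beta k)^2}{4\sigma^2}}e^{-\pi^2\sigma^2\omega^2}e^{-\pi i(x+\beta k)\omega}.
\]
Summing against $c_k$ gives the formula for $Y_f$. The second equality in \eqref{eq:Q} follows by expanding the square and using
\[
(y-k)^2+(y-l)^2=\tfrac12(2y-k-l)^2+\tfrac12(k-l)^2
\]
with $y=x/\beta$. All series converge absolutely. \qed

\subsection{Proof of Lemma \ref{lem:deconv}}
By Poisson summation,
\[
\Theta(\xi):=\sum_ne^{-\frac\alpha2n^2}e^{in\xi}=\sqrt{2\pi/\alpha}\,\sum_je^{-\frac{(\xi+2\pi j)^2}{2\alpha}}>0,\qquad\xi\in\R .
\]
The function $\Theta$ is entire and periodic, so $1/\Theta$ is holomorphic in a strip around $\R$. Its Fourier coefficients $\psi(n)$ therefore decay exponentially. They form the convolution inverse of the sequence $(e^{-\alpha n^2/2})_n$. Since $B_f(\cdot,\omega)$ is bounded, \eqref{eq:deconv} follows from \eqref{eq:Q}.

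The same argument with $4\alpha$ in place of $\alpha$, applied to $f(\beta n)=\sum_kc_ke^{-2\alpha(n-k)^2}$, gives $\|c\|_\infty\le C\|f\|_{L^\infty(\R)}$. The reverse inequality holds because $\sum_k\varphi(\cdot-\beta k)$ is bounded. \qed

\subsection{Proof of Lemma \ref{lem:A}}
If $k+l=s$, then $k^2+l^2=\frac12s^2+\frac12(k-l)^2$. Hence
\[
\widehat F(k)\overline{\widehat F(l)}=e^{-\frac\alpha2s^2}\,c_{j+k}\overline{c_{j+l}}\,e^{-\frac\alpha2(k-l)^2}e^{-\pi i\beta(k-l)\omega_1}.
\]
Summing over $k+l=s$ gives the coefficient of $w^s$ in $A_1^F$. For $A_2^F$, each term has the additional factor $\lambda^k=e^{-is\theta}e^{-\pi i\beta(k-l)(\omega_2-\omega_1)}$. \qed

\subsection{Proof of Lemma \ref{lem:annulus}}
We use the following case of the minimum modulus theorem \cite[Chapter I, Theorem 11]{Le}. There is an absolute constant $H$ such that, whenever $\Phi$ is holomorphic on $|z|\le8e$ and $\Phi(0)=1$,
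\begin{equation}\label{eq:levin}
\log|\Phi(z)|\ge-H\log\max_{|\zeta|=8e}|\Phi(\zeta)|
\end{equation}
for all $|z|\le4$ outside a family of discs whose radii add up to at most $1/4$.

Let $K=\sqrt{2/\alpha}\,L$. For $|k|\ge K$ we have $\alpha k^2/2\ge L^2\ge\log(M/m)$, and so $|\widehat F(k)|\le me^{-\alpha k^2/2}$. Therefore
\begin{equation}\label{eq:upper}
|F(e^z)|\le m\Bigl((2K+1)e^{22K}+\sum_ke^{-\frac\alpha2k^2+22|k|}\Bigr)\le me^{C_3L},\qquad|\operatorname{Re}z|\le22,
\end{equation}
where $C_3$ depends only on $\alpha$.

By Cauchy's estimate, there is $z_0\in i\R$ with $|F(e^{z_0})|\ge m$. Apply \eqref{eq:levin} to
\[
\Phi(z)=F(e^{z_0+z})/F(e^{z_0}).
\]
Since $8e<22$, the maximum in \eqref{eq:levin} is at most $e^{C_3L}$. The projections of the exceptional discs onto the real axis have total length at most $1/2$. Hence there is $x\in[0,1]$ such that the segment $x+i[-\pi,\pi]$ meets none of the discs. This segment lies in $|z|\le4$. With $R=e^x$, we obtain
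\[
|F(w)|\ge me^{-HC_3L},\qquad|w|=R .
\]
By \eqref{eq:upper} and Cauchy's estimate, $|\frac d{dz}F(e^z)|\le me^{C_3L}$ for $|\operatorname{Re}z|\le2$. It follows that $|F|\ge\frac12me^{-HC_3L}$ on $U(R,\rho)$ whenever $\rho\le\frac12e^{-(H+1)C_3L}$. Since $L\ge1$, the lemma holds with $C_1=(H+1)C_3+1$. \qed

\subsection{Proof of Lemma \ref{lem:divisor}}
Put $\Psi=G/F$ on $U=U(R,\rho)$. Then
\[
\Psi(w)\Psi^*(w)=\frac{A_1^G(w)}{A_1^F(w)},\qquad\Psi(\lambda w)\Psi^*(w)=\frac{A_2^G(w)}{A_2^F(w)}.
\]
The first quotient takes values in the disc $|z-1|\le\frac12$. Thus $\Psi$ has no zeros on $U$, and $\Psi\Psi^*$ has winding number zero along $|w|=R$. Write $\Psi=w^ne^{\ell}$ with $n\in\Z$ and $\ell=\sum_k\ell_kw^k$ holomorphic near $U$. Then $\Psi\Psi^*=w^{2n}e^{\ell+\ell^*}$, so $n=0$.

The principal logarithms of the two quotients are bounded by $2\varepsilon$ on $U$. The second minus the first equals $\ell(\lambda w)-\ell(w)$ up to an additive constant. Cauchy's estimates on the two boundary circles of $U$ give
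\[
|\lambda^k-1|\,|\ell_k|R^k\le4\varepsilon e^{-\rho|k|},\qquad k\ne0 .
\]
By Condition $(\mathbf D)$, $|\lambda^k-1|=2|\sin k\theta|\ge2\kappa|k|^{-\nu}$. Also, $2\operatorname{Re}\ell_0$ is the mean of $\log|\Psi\Psi^*|$ over $|w|=R$, so $|\operatorname{Re}\ell_0|\le\varepsilon$. Set $\tau=e^{i\operatorname{Im}\ell_0}$ and $h=\ell-i\operatorname{Im}\ell_0$. Then $G=\tau Fe^h$, and on $|w|=R$,
\[
|h|\le\varepsilon+\frac{4\varepsilon}\kappa\sum_{k\ge1}k^\nu e^{-\rho k}\le C\varepsilon\rho^{-\nu-1}.
\]
This completes the proof. \qed

\end{document}
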